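# Local Bayesian Inference of Planted Matchings in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Two point clouds in $\mathbb R^d$ are noisy copies of each other, and the correspondence between them is hidden. When the noise is comparable to the spacing of the points, the correspondence cannot be recovered exactly, and the natural target is its posterior marginals. Fan, Wee and Yang asked whether these marginals can be approximated locally, and whether their statistics converge as the number of points grows. They treated $d=1$ and left $d\ge2$ open. We answer both questions affirmatively, in every dimension and at every noise level, for exact and partial matching. Our rule is the posterior given the points in a window. We prove that, as the window grows, it matches an oracle that is told every pair not contained in the window.

## 1 Introduction

Particle tracking, record linkage and single-cell alignment all require matching two unlabeled sets of noisy measurements. With $n$ points in $[0,1]^d$ and noise of order $n^{-1/d}$, a typical point has a few plausible partners. A useful answer then consists of posterior probabilities for these partners.

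These probabilities are ratios of permanents involving the entire data set. Fan, Wee and Yang (2026) asked whether a bounded neighborhood of each point suffices to approximate them, and whether their empirical statistics have a large-$n$ limit. They answered both questions on the line, using a global sorting step in the exact matching model, and posed the extension to $d\ge2$ as an open problem.

Exact matching is the difficult case. Changing one partner can force a chain of changes that crosses the whole sample, so a distant boundary condition may affect a local marginal. In higher dimensions there is no ordering with which to control these chains.

Our contributions are as follows.

- **(i) Irrelevance of the Boundary.** In the infinite Poisson model, revealing the true matching outside a large window has a vanishing effect on the marginal at its center. This holds for every dimension, density and noise scale (Theorem 3.2).
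- **(ii) A Local Algorithm and a Large-Sample Limit.** In the finite model, a local rule approximates the marginals to any fixed average accuracy in expected linear time. Their empirical statistics converge to those of the Poisson model (Theorem 4.1).
- **(iii) An Averaged Rate.** Averaged over the density of points, the error for a window of radius $r$ is $O(r^{-1/2})$ (Proposition 3.3).

The proof starts from the fact that $O(R^{d/2})$ nats of side information cannot improve inference in a cube of side $R$. For $d\le2$, the boundary carries no more than this. For $d\ge3$, we superpose two posterior samples and follow the alternating paths that come from the boundary. Where two such paths meet, they can be reconnected, which rules out a persistent signal along them. Where only one path passes, it can be reversed cheaply, so its signal could be conveyed by a short message and the first fact applies again.

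### 1.1 Related Literature

The closest work is Fan, Wee and Yang (2026). Geometric planted matching was studied through message passing by Chertkov et al. (2010), and its recovery thresholds by Kunisky and Niles-Weed (2022). The algorithm of Jerrum, Sinclair and Vigoda (2004) approximates the marginals in randomized polynomial time, but gives neither locality nor a limit. When unmatched points have positive weight, the posterior is a monomer–dimer model, for which the absence of phase transitions is classical (Heilmann and Lieb, 1972; van den Berg, 1999). That theory does not cover perfect matchings.

Several earlier techniques enter our proofs. Revealing a few random labels is the pinning method of Montanari (2008). El Alaoui and Montanari (2021) used side information of this kind to obtain local estimators on amenable graphs. Such arguments typically hold for almost every parameter value, and Proposition 3.3 is of this type. Most of our work goes into excluding exceptional values. Exchanging colors along alternating paths and then reconnecting them is the chain swapping of Chandgotia, Sheffield and Wolfram (2023), which extends the cluster swapping of Sheffield (2005). We count reconnections as in the pattern theorem of Kesten (1963). Finally, Huang, Ma and Zhou (2026) replace a sum over latent assignments by the exact posterior of a coarsened observation. We use the same calibration identity, with a spatial window as the coarsening.

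### 1.2 Organization

Section 2 defines the Poisson model and the oracle. Section 3 gives the local rule and its guarantees, and Section 4 transfers them to finite samples. Appendix A proves the main results, using lemmas proved in Appendix B.

## 2 Planted Matching in Infinite Volume

### 2.1 Model Formulation

Fix $d\ge1$ and a probability density $q=e^{-V}$ on $\mathbb R^d$ such that
$$c|z|^\alpha-C\le V(z)\le C(1+|z|^\beta)\tag{1}$$
for some $c,C,\alpha>0$ and $\beta\ge1$. This includes Gaussian and Laplace noise at any scale. Let $Z$ have density $q$.

Fix $\lambda>0$ and $a,b\ge0$. The model consists of three independent Poisson processes of *items*:

- pairs $(x,y)$, with intensity $\lambda q(y-x)\,dx\,dy$;
- single $X$-points, with intensity $a$;
- single $Y$-points, with intensity $b$.

The case $a=b=0$ is *exact matching*. Put $\nu=\lambda+a$.

**Observation Model.** We observe $D=(X,Y)$, the sets of all $X$-points and all $Y$-points. The partner of $x\in X$ is $\pi(x)\in Y\cup\{\varnothing\}$, and its posterior marginal is
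$$m_x=\mathbb P(\pi(x)\in\cdot\mid D).$$

**Typical Point.** The Palm law $\mathbb P^0$ adds one independent item: the pair $(0,Z)$ with probability $\lambda/\nu$, and otherwise a single $X$-point at $0$.

We write $\|\cdot\|$ for the $\ell^1$ norm, $C_r=[-r,r]^d$, and $D_\Lambda$ for the data in $\Lambda$. Constants may depend on $d,q,\lambda,a,b$.

### 2.2 Oracle Posterior Calculation

For a cube $\Lambda$, let $M$ be the matching formed by the pairs contained in $\Lambda$. Set $M(x)=\varnothing$ if $x$ has no partner in $\Lambda$. Let $U$ be the set of points in $\Lambda$ whose partners lie outside it.

The oracle's information $\mathcal G_\Lambda$ consists of $D$ and all pairs not contained in $\Lambda$. The items contained in $\Lambda$ form a Poisson process independent of all other items. Hence the law of $M$ given $\mathcal G_\Lambda$ is
$$\mu^U(M)\ \propto\ a^{k_X(M)}b^{k_Y(M)}\prod_{(x,y)\in M}\lambda q(y-x).\tag{2}$$
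Here $M$ ranges over the matchings of $D_\Lambda\setminus U$, the exponents count the unmatched points of that set, and $0^0=1$. We denote the marginals of $\mu^U$ by $g_x$.

## 3 Local Posterior Approximation Scheme

### 3.1 The Windowed Posterior

An observer who sees only $D_\Lambda$ cannot distinguish single points from points with an outside partner. Together these form independent Poisson processes with intensities
$$a_\Lambda(x)=a+\lambda\int_{\Lambda^c}q(y-x)\,dy,\qquad b_\Lambda(y)=b+\lambda\int_{\Lambda^c}q(y-x)\,dx.$$
The law of $M$ given $D_\Lambda$ is therefore
$$\mu(M)\ \propto\prod_{(x,y)\in M}\lambda q(y-x)\prod_{x\text{ unmatched}}a_\Lambda(x)\prod_{y\text{ unmatched}}b_\Lambda(y).\tag{3}$$
We denote its marginals by $m_x^\Lambda$. Formulas (2) and (3) also hold under $\mathbb P^0$ when $0\in\Lambda$, since the added item contributes its usual weight divided by $\nu$.

**Example 3.1.** If $\Lambda$ contains one point of each type, then
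$$m_x^\Lambda(y)=\frac{\lambda q(y-x)}{\lambda q(y-x)+a_\Lambda(x)b_\Lambda(y)}.$$

Let $\tau_\Lambda$ act on distributions by moving all mass on points outside $\Lambda$ to $\varnothing$. For every $\sigma$-field $\mathcal H\supseteq\sigma(D_\Lambda)$, the tower property gives the calibration identity
$$m_x^\Lambda=\mathbb E\big[\tau_\Lambda\mathbb P(\pi(x)\in\cdot\mid\mathcal H)\ \big|\ D_\Lambda\big].\tag{4}$$

### 3.2 Algorithm Design and Cost

For each $x$, the algorithm returns $m_x^{x+C_r}$. Given the weights in (3), dynamic programming over subsets computes this marginal in $O(k^22^k)$ arithmetic operations, where $k$ is the number of points in the window. The expected cost per point is $\exp(O(r^d))$.

### 3.3 Statistical Guarantees

For a cube $\Lambda\ni0$, define the error relative to the oracle by
$$\Delta(\Lambda)=\mathbb E^0\big\|\mathbb P^0(\pi(0)\in\cdot\mid\mathcal G_\Lambda)-m_0^\Lambda\big\|.$$
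Jensen's inequality gives $\mathbb E^0\|m_0-m_0^\Lambda\|\le\Delta(\Lambda)$.

**Theorem 3.2 (Irrelevance of the Boundary).** *For every $d\ge1$, every $q$ satisfying (1), and all $\lambda>0$ and $a,b\ge0$,*
$$\lim_{r\to\infty}\Delta(C_r)=0.$$

**Proposition 3.3 (Averaged Rate).** *Let $\Delta_\theta$ be the error in the model with intensities $(\theta\lambda,\theta a,\theta b)$. Then, for $r\ge1$,*
$$\int_0^1\Delta_\theta(C_r)\,d\theta\le Cr^{-1/2}.$$

**Remark 3.4.** Theorem 3.2 concerns the boundary condition generated by the true matching. It makes no claim about arbitrary boundary conditions. On the line, boundary conditions with different net flows of pairs can give different marginals, which is the obstruction identified by Fan, Wee and Yang. The true flow can nevertheless be estimated from a long window, so rule (3) needs no sorting even there.

## 4 Inference from Finitely Many Points

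### 4.1 Problem Setup and Local Rule

Draw independent latent pairs from a probability density
$$\rho_n(x,y)\cdot n\,q\big(n^{1/d}(y-x)\big).$$
Assume that the functions $\rho_n$ are uniformly bounded and vanish for $x\notin[0,1]^d$. Assume also that $\rho_n(x_n,y_n)\to\rho(z)>0$ whenever $x_n,y_n\to z\in(0,1)^d$. This covers additive noise applied to a positive continuous density, as well as versions that confine both points to the cube.

In the *exact model* there are $n$ pairs, all points are observed, and we set $p=1$. In the *partial model* the number of pairs is Poisson with mean $n$, and each point is observed independently with probability $p\in(0,1)$.

Let $P_x$ be the posterior law of the observed partner of $x$, given all observed points. Write $\mathbb E_z^0$ for the Palm expectation in the Poisson model with
$$\lambda=p^2\rho(z),\qquad a=b=p(1-p)\rho(z).$$
The local estimate $\widehat P_x^r$ centers the data at $x$, rescales by $n^{1/d}$, and applies (3) in $C_r$ with the parameters for $z=x$. We express $P_x$, $\widehat P_x^r$ and the true partner $\pi(x)$ in these rescaled coordinates.

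### 4.2 Performance Guarantees

**Theorem 4.1 (Locality and Infinite-Volume Limit).** *Under (1), the following hold in both models and in every dimension. Sums run over the observed $X$-points.*

- *The marginals are locally approximable:*
$$\lim_{r\to\infty}\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_x\|P_x-\widehat P_x^r\|=0.$$
- *If $\varphi(P,t)$ is bounded, measurable, and Lipschitz in $P$ for $\|\cdot\|$ uniformly in $t$, then*
$$\frac1n\sum_x\varphi(P_x,\pi(x))\ \longrightarrow\ \int_{[0,1]^d}p\rho(z)\,\mathbb E_z^0\varphi(m_0,\pi(0))\,dz\quad\text{in probability.}$$

**Remark 4.2.** The choice $\varphi(P,t)=P(\{t\})$ gives a limit for the mean accuracy of a posterior sample. The choice $\varphi(P,t)=\max_yP(\{y\})$ gives a limit for the Bayes-optimal accuracy of guessing each partner.

## 5 Conclusion

The marginals of a geometric planted matching are asymptotically local in every dimension, and their statistics are described by one Poisson model. Two limitations remain. (i) At a fixed density our proof gives no rate, since Proposition 3.3 controls only an average. (ii) For $d\ge3$, reconnecting paths uses the positivity of $q$, so compactly supported noise would need a further argument.

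## References

- van den Berg, J. On the absence of phase transition in the monomer-dimer model. In *Perplexing Problems in Probability*, 1999.
- Chandgotia, N., Sheffield, S., and Wolfram, C. Large deviations for the 3D dimer model. arXiv:2304.08468, 2023.
- Chertkov, M., Kroc, L., Krzakala, F., Vergassola, M., and Zdeborová, L. Inference in particle tracking experiments by passing messages between images. *PNAS*, 2010.
- El Alaoui, A. and Montanari, A. On the computational tractability of statistical estimation on amenable graphs. *Probability Theory and Related Fields*, 2021.
- Fan, Z., Wee, T. L. H., and Yang, K. Y. Bayesian inference of planted matchings: Local posterior approximation and infinite-volume limit. arXiv:2603.08542, 2026.
- Heilmann, O. J. and Lieb, E. H. Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 1972.
- Huang, J., Ma, W., and Zhou, Z. Optimal Bayesian stopping for efficient inference of consistent LLM answers. *ICML*, 2026.
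- Jerrum, M., Sinclair, A., and Vigoda, E. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 2004.
- Kesten, H. On the number of self-avoiding walks. *Journal of Mathematical Physics*, 1963.
- Kunisky, D. and Niles-Weed, J. Strong recovery of geometric planted matchings. *SODA*, 2022.
- Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
- Sheffield, S. Random surfaces. *Astérisque* 304, 2005.

## A Appendix: Proof of Main Results

Unless stated otherwise, $\Lambda=[0,L)^d$ with $L$ an integer, and sums over $x$ run over $X$-points. Put
$$j_x=g_x-m_x^\Lambda,\qquad\langle h\rangle=L^{-d}\,\mathbb E\sum_{x\in\Lambda}h(x).$$
Note that $j$ is a function of $(D_\Lambda,U)$.

### Proof of Theorem 3.2

**Reduction to an average.** Consider any cubes $\Lambda'\subseteq\Lambda''$. The map $\tau_{\Lambda''}$ contracts $\|\cdot\|$ and fixes $m_x^{\Lambda'}$. For $\mathcal H\supseteq\sigma(D_{\Lambda''})$, identity (4), Jensen's inequality and the triangle inequality therefore give
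$$\mathbb E\big\|\mathbb P(\pi(x)\in\cdot\mid\mathcal H)-m_x^{\Lambda''}\big\|\le2\,\mathbb E\big\|\mathbb P(\pi(x)\in\cdot\mid\mathcal H)-m_x^{\Lambda'}\big\|.\tag{5}$$
This holds under $\mathbb P^0$ for $x=0\in\Lambda'$. It also holds under $\mathbb P$ after summing over $x$ in a fixed subset of $\Lambda'$.

Since $\mathcal G_{\Lambda''}\subseteq\mathcal G_{\Lambda'}$, it follows that $\Delta(\Lambda'')\le2\Delta(\Lambda')$. For $r\ge L$, the cube $C_r$ contains $\Lambda-z$ for every $z\in\Lambda$. Moreover, the oracle's law of $\pi(x)$ equals $g_x$ unless $x\in U$. Averaging over $z$ by Campbell's formula yields
$$\Delta(C_r)\le\frac2\nu\Big(\big\langle\|j_x\|\big\rangle+2L^{-d}\,\mathbb E|U|\Big).\tag{6}$$

We need three auxiliary lemmas, proved in Appendix B. For $x$ in a unit lattice cell $I$, write $m_x^{(r)}=m_x^{I+C_r}$.

**Lemma A.1.** *As $r\to\infty$, $\epsilon(r):=\mathbb E\sum_{x\in I}\|m_x-m_x^{(r)}\|\to0$. As $L\to\infty$, $\langle\|m_x-m_x^\Lambda\|\rangle\to0$.*

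**Lemma A.2.** *Both $\mathbb E|U|$ and the conditional entropy $H(U\mid D_\Lambda)$ are $O(L^{d-1})$.*

**Lemma A.3.** *Fix $K$. Let $Q$ be a cube of side $R$ with integer corners, and let $\xi$ be independent of the Poisson model. Let $W$ take finitely many values given $(D,\xi)$, with $H(W\mid D,\xi)\le KR^{d/2}$. Then, uniformly over $Q$, $\xi$ and $W$,*
$$\mathbb E\sum_{x\in Q}\big\|\mathbb P(\pi(x)\in\cdot\mid D,\xi,W)-m_x\big\|=o(R^d).$$

By (6) and Lemma A.2, it suffices to show $\langle\|j_x\|\rangle\to0$.

**The case $d\le2$.** Here $L^{d-1}\le L^{d/2}$, so Lemma A.3 applies with $Q=\Lambda$ and $W=U$. Since $g_x=\tau_\Lambda\mathbb P(\pi(x)\in\cdot\mid D,U)$,
$$\|j_x\|\le\big\|\mathbb P(\pi(x)\in\cdot\mid D,U)-m_x\big\|+\|m_x-m_x^\Lambda\|.$$
Lemmas A.3 and A.1 complete this case.

**The case $d\ge3$.** Split the possible partners of $x$ at distance $s$. Apply Cauchy–Schwarz to the nearer partners and $\varnothing$, and bound $|j_x|$ by $g_x+m_x^\Lambda$ on the others. This gives
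$$\big\langle\|j_x\|\big\rangle\le C(s)\big\langle\|j_x\|_2^2\big\rangle^{1/2}+2\lambda\,\mathbb P(|Z|>s).$$
It therefore suffices to show $\langle\|j_x\|_2^2\rangle\to0$.

*Step 1: superposing two samples.* Let $(M',U')$ be a conditionally independent copy of $(M,U)$ given $D_\Lambda$, and define
$$f(x)=j_x(M(x))-j_x(M'(x))\in[-2,2].$$
Given $(D_\Lambda,U)$, the two partners have laws $g_x$ and $m_x^\Lambda$. Hence $\langle f\rangle=\langle\|j_x\|_2^2\rangle$.

View $M$ and $M'$ as two edge colors on $D_\Lambda$. The components are alternating cycles and paths, where a double edge is a cycle and an isolated point is a path. Call a component, and each of its points, *pinned* if the component meets $U\cup U'$. Every pinned component is a path, and there are at most $|U\cup U'|$ of them.

Exchanging the colors on all unpinned components preserves $\mu^U\otimes\mu^{U'}$ and negates $f$ on those components. Therefore
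$$\big\langle\|j_x\|_2^2\big\rangle=\big\langle f(x)\,\mathbf 1\{x\text{ pinned}\}\big\rangle.\tag{7}$$

*Step 2: averaging along paths.* Let $Tx$ be the $X$-point reached from $x$ by an $M$-edge followed by an $M'$-edge. This defines a partial injection. Set $f(T^sx)=0$ when $T^sx$ is undefined, and let
$$A_\ell^\pm(x)=\frac1\ell\sum_{s=1}^\ell f(T^{\pm s}x),\qquad c_L(s)=\langle f(x)f(T^sx)\rangle.$$

Along each component, $f$ is a periodic or finitely supported sequence. Thus $c_L$ is positive semidefinite, and for finitely supported real $(h_s)$,
$$\Big\langle\Big(\sum_sh_sf(T^sx)\Big)^2\Big\rangle\le\sum_{s,s'}h_sh_{s'}\,c_L(s-s').$$
Indeed, cycles contribute equally to both sides. For a path, the right side also counts starting positions beyond its ends.

Pass to a subsequence of $L$ along which (7) tends to its limit superior and every $c_L(s)$ converges. For the rest of this proof, and in Lemmas A.4 and A.5, limits in $L$ are along this subsequence. By Herglotz's theorem, the limits of $c_L(s)$ are the Fourier coefficients of a finite measure on the circle. The multipliers $\ell^{-1}\sum_{s=1}^\ell e^{\pm is\omega}$ converge boundedly to $\mathbf 1\{\omega=0\}$. Hence, for all four choices of signs,
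$$\lim_{\ell,\ell'\to\infty}\limsup_L\big\langle|A_\ell^\pm-A_{\ell'}^\pm|\big\rangle=0.\tag{8}$$

*Step 3: tiling.* Fix an integer $R$. The *tiles* are the cells of the lattice $R\mathbb Z^d$ contained in $\Lambda$. They omit $o(L^d)$ points in expectation. Let $P_Q$ be the set of pinned $X$-points in a tile $Q$, and put $S_Q=\sum_{x\in P_Q}f(x)$.

Telescoping gives $|P_Q\triangle T^sP_Q|\le s|P_Q\triangle TP_Q|$. The sum of $|P_Q\triangle TP_Q|$ over tiles is at most the number of pinned paths plus twice the number of edges joining different lattice cells. The expected number of such edges is $O(L^d/R)$, because $\mathbb E|Z|<\infty$. Consequently,
$$\limsup_LL^{-d}\sum_Q\mathbb E\Big|S_Q-\sum_{x\in P_Q}A_\ell^+(x)\Big|\le\frac{C\ell}R.\tag{9}$$

Call $Q$ *crowded* if $P_Q$ meets at least two pinned paths. The next two lemmas, proved in Appendix B, treat the two kinds of tile.

**Lemma A.4.** *For every fixed $R$,*
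$$\lim_{\ell\to\infty}\limsup_L\big\langle|A_\ell^+(x)|\,\mathbf 1\{x\text{ is pinned and in a crowded tile}\}\big\rangle=0.$$

**Lemma A.5.** *For $d\ge3$,*
$$\lim_{R\to\infty}\limsup_LL^{-d}\sum_Q\mathbb E\big[|S_Q|\,\mathbf 1\{Q\text{ is not crowded}\}\big]=0.$$

On crowded tiles, use (9), replace $A_\ell^+$ by $A_{\ell'}^+$, and let $\ell'\to\infty$ in Lemma A.4. On the other tiles, use Lemma A.5. Then (7) gives
$$\lim_L\big\langle\|j_x\|_2^2\big\rangle\le\frac{C\ell}R+\limsup_{\ell'\to\infty}\limsup_L\big\langle|A_\ell^+-A_{\ell'}^+|\big\rangle+o_R(1).$$
Let $R\to\infty$ and then $\ell\to\infty$. The right side vanishes by (8). ∎

### Proof of Proposition 3.3

Take $L=\lfloor r\rfloor$, and let $h(\theta)=H(U\mid D_\Lambda)$ in the model scaled by $\theta$. Call the edges and the unmatched points of $M$ its *pieces*. Reveal each piece independently with probability $t$, and let $J$ be the revealed collection.

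By Poisson thinning, the remaining pieces, together with their membership in $U$, are independent of $J$ and follow the model scaled by $\theta(1-t)$. Thus
$$h(\theta)\ge I(U;J\mid D_\Lambda)+h(\theta(1-t)).$$
In particular, $h$ is nondecreasing.

Write relative entropy as a sum of the nonnegative terms $\psi(u,v)=u\log(u/v)-u+v$. Let $g_e$ and $m_e$ be the probabilities that $e$ is a piece under $\mu^U$ and $\mu$. The outcome $J=\{e\}$ has conditional probabilities $tg_e+O(t^2)$ and $tm_e+O(t^2)$, with and without $U$ respectively. Keep only these outcomes, with $e$ containing an $X$-point. Fatou's lemma gives, at every point where $h$ is differentiable,
$$\theta h'(\theta)\ge\mathbb E\sum_{x\in\Lambda}\sum_{e\ni x}\psi(g_e,m_e)=\mathbb E\sum_{x\in\Lambda}\mathrm{KL}(g_x\,\|\,m_x^\Lambda).$$

The $X$-points now have intensity $\theta\nu$, and $\mathbb E|U|=O(\theta L^{d-1})$. Pinsker's inequality, Cauchy–Schwarz and (6) imply
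$$\Delta_\theta(C_r)\le C\sqrt{h'(\theta)/L^d}+C/L.$$
Integrate over $\theta$, using Jensen's inequality and $\int_0^1h'\le h(1)=O(L^{d-1})$. ∎

### Proof of Theorem 4.1

Condition on an observed $X$-point at $z\in(0,1)^d$, center there, and rescale. The other items form a binomial or Poisson process. By dominated convergence, the intensity of those meeting $C_r$ converges in $L^1$ to the intensity in the Poisson model for $z$. The law of the distinguished item converges in the same way. Hence the items meeting $C_r$ converge in total variation to their law under $\mathbb P_z^0$.

The finite posterior is proportional to a product of item intensities, and is restricted to perfect matchings when $p=1$. After we reveal all pairs not contained in $C_r$, it has the product form (2). The ratios of its nonzero weights to those in (2) tend to one uniformly on the window. Therefore the expected distance between the finite oracle's marginal and $\widehat P_z^r$ tends to $\Delta^{(z)}(C_r)$, the error in the Poisson model for $z$.

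The marginal $P_z$ is the conditional expectation of the finite oracle's marginal given the data. The intensity of observed $X$-points, divided by $n$, is bounded and tends to $p\rho(z)$. Jensen's inequality and dominated convergence give
$$\limsup_n\frac1n\,\mathbb E\sum_x\|P_x-\widehat P_x^r\|\le\int p\rho(z)\,\Delta^{(z)}(C_r)\,dz.$$
The right side tends to zero by Theorem 3.2. This proves the first claim.

For two distinguished points $z\ne z'$, the intensity of items meeting both windows tends to zero. The two local configurations therefore converge jointly, in total variation, to independent Palm configurations. Computing first and second moments gives
$$\frac1n\sum_x\varphi(\widehat P_x^r,\pi(x))\longrightarrow\int p\rho(z)\,\mathbb E_z^0\varphi(m_0^{C_r},\pi(0))\,dz\quad\text{in }L^2.$$
Let $r\to\infty$, using the Lipschitz property of $\varphi$, the first claim and Theorem 3.2. ∎

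## B Appendix: Proof of Auxiliary Results

### Proof of Lemma A.1

Enumerate $X\cap I$ lexicographically, and enumerate $Y$ by sup-distance from the center of $I$. By martingale convergence, the probability of each possible partner given $D_{I+C_r}$ converges to its probability given $D$. The expected number of $x\in I$ with a partner outside the window tends to zero. Scheffé's lemma and domination by $2|X\cap I|$ give $\epsilon(r)\to0$.

By (5), each cell with $I+C_r\subseteq\Lambda$ contributes at most $2\epsilon(r)$ to $\mathbb E\sum_x\|m_x-m_x^\Lambda\|$. There are $O(rL^{d-1})$ other cells. Let $L\to\infty$ and then $r\to\infty$. ∎

### Proof of Lemma A.2

At distance $s$ from $\partial\Lambda$, the intensity of $U$ is at most $2\lambda\mathbb P(|Z|\ge s)$. Integrating proves the first bound.

For the second, let $s_v$ be the distance from $v$ to $\partial\Lambda$. Compare the conditional law of $U$ with the product law that includes $v$ with probability $1/(2(1+s_v)^2)$. Entropy is at most cross-entropy, so
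$$H(U\mid D_\Lambda)\le\mathbb E\sum_{v\in U}\log\big(2(1+s_v)^2\big)+\mathbb E\sum_{v\in D_\Lambda}(1+s_v)^{-2}=O(L^{d-1}).\qquad∎$$

### Proof of Lemma A.3

Let $J_t$ contain each point of $X\cap Q$ independently with probability $t$. Let $\mathcal F_t$ be generated by $D$, $\xi$, $J_t$ and the partners of the points in $J_t$. Write $m_x^t$ and $m_x^{t,W}$ for the laws of $\pi(x)$ given $\mathcal F_t$ and given $(\mathcal F_t,W)$. By Jensen's inequality, the quantity in the lemma is at most
$$\mathbb E\sum_{x\in Q}\|m_x^{t,W}-m_x^t\|+\mathbb E\sum_{x\in Q}\|m_x^t-m_x\|.\tag{10}$$

**The first term.** Given $(D,\xi)$, the mutual information between $W$ and $\mathcal F_t$ is the polynomial
$$\sum_{J\subseteq X\cap Q}t^{|J|}(1-t)^{|X\cap Q|-|J|}\,I(W;\pi|_J).$$
Its derivative is $\sum_x\mathbb E_{J_t}I\big(W;\pi(x)\,\big|\,\pi|_{J_t\setminus\{x\}}\big)$. The total information is at most $H(W\mid D,\xi)$, so
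$$\int_0^1\mathbb E\sum_{x\in Q}\mathrm{KL}(m_x^{t,W}\,\|\,m_x^t)\,dt\le KR^{d/2}.$$
Fix $S>0$ and take $R$ large. For some $t\le SR^{-d/2}$, the integrand is at most $KR^d/S$. For this $t$, Pinsker's inequality and Cauchy–Schwarz bound the first term of (10) by $R^d\sqrt{2\nu K/S}$.

**The second term.** Delete the revealed items and call the remaining data $D^t$. The remaining items are independent of the deleted ones. Their law has density
$$\Gamma_t=(1-t)^{|X\cap Q|}e^{t\nu R^d}$$
with respect to the original model. This density depends only on the data. Hence $m_x^t=m_x(D^t)$ for $x\notin J_t$, where $m_x(\cdot)$ is the original posterior viewed as a function of the data. Also,
$$\mathbb E\Gamma_t^2=e^{t^2\nu R^d}\le e^{\nu S^2}.$$

Let $G(D)=\sum_{x\in Q}\|m_x-m_x^{(r)}\|$. Then $\mathbb EG=R^d\epsilon(r)$ and $G\le2|X\cap Q|$. Two applications of Cauchy–Schwarz give
$$\mathbb EG(D^t)=\mathbb E[\Gamma_tG]\le e^{\nu S^2/2}(\mathbb EG)^{1/4}(\mathbb EG^3)^{1/4}\le Ce^{\nu S^2/2}\epsilon(r)^{1/4}R^d.$$

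The vector $m_x^{(r)}$ is the same for $D$ and $D^t$ unless its window contains a deleted point. For $r\ge1$, the expected number of $x\in Q$ that are deleted or have such a window is $O(tr^dR^d)$. Thus the second term of (10), divided by $R^d$, is at most
$$\epsilon(r)+Ce^{\nu S^2/2}\epsilon(r)^{1/4}+CSr^dR^{-d/2}.$$
Let $R\to\infty$, then $r\to\infty$, and finally $S\to\infty$. ∎

### Proof of Lemma A.4

Call a tile *tame* if it has at most $K$ $X$-points and all edges of either color at these points have length at most $K$. As $K\to\infty$, the expected density of points in tiles that are not tame tends to zero, uniformly in $L$.

Suppose the lemma fails. Then there are $\eta,\gamma>0$ and $K$ such that, for arbitrarily large $\ell$ and infinitely many $L$,
$$\mathbb E\,\#\{x\text{ pinned, in a tame crowded tile},\ |A_\ell^+(x)|\ge3\eta\}\ge\gamma L^d.\tag{11}$$

For a fixed $j$, the definitions of $f$, $T$ and $A^\pm=A_\ell^\pm$ apply to any ordered pair of matchings. For such a pair we use two further notions.

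- A point $x$ is *broken* if $|A^+(x)-A^-(x)|>\eta$.
- A point $x$ is *switchable* if its tile is tame and contains an $X$-point $x'$ such that $x$ and $x'$ lie on different path components, both are matched by the first matching, and $|A^-(x)-A^+(x')|>\eta$.

By (8), for large $L$ the pair $(M,M')$ has at most $\delta L^d$ broken points in expectation. Here $\delta>0$ can be made arbitrarily small by taking $\ell$ large.

**Recoloring produces many switchable points.** Discard every tile containing a broken point or a pinned $X$-point that is not matched in both colors. There are at most $2|U\cup U'|$ points of the latter kind. For small $\delta$ and large $L$, at least $\gamma L^d/2$ of the points in (11) remain in expectation. For each remaining $x$, choose $x'$ in its tile on another pinned path.

Now exchange the colors on each component independently with probability $1/2$, including the pinned components, and keep $j$ fixed. By (3), the resulting pair $(\widetilde M,\widetilde M')$ has law $\mu\otimes\mu$ given $D_\Lambda$. An exchange sends $(A^+,A^-)$ to $(-A^-,-A^+)$. It therefore preserves the broken points, and it also preserves tameness.

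For a remaining $x$, the new value of $|A^-(x)|$ is at least $2\eta$. The two possible new values of $A^+(x')$ have an average of absolute value at most $\eta/2$. Thus $x$ becomes switchable with probability at least $1/2$.

Let $\mathcal B(j)$ be the set of pairs with at least $\gamma L^d/8$ switchable points and at most $\sqrt\delta L^d$ broken points. The number of switchable points has mean at least $\gamma L^d/4$ and never exceeds $KL^d$. Together with Markov's inequality, this gives
$$\mathbb P\big((\widetilde M,\widetilde M')\in\mathcal B(j)\big)\ge\frac\gamma{8K}-\sqrt\delta.\tag{12}$$

**Such pairs are exponentially rare.** Fix $D_\Lambda$ and $j$. In each pair, designate a witness $x'$ for every switchable $x$. A *switch* exchanges the partners of $x$ and $x'$ in the first matching. All edges involved have length at most $K+R\sqrt d$. By (1), a switch multiplies the weight by at least some $\kappa=\kappa(K,R)>0$.

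Choose $t>0$ with $tK^2(2\ell+1)\le\gamma/16$ and $2t(2\ell+1)\le\sqrt\delta$, and put $k=\lfloor tL^d\rfloor$. Given a pair in $\mathcal B(j)$, select switchable points $x_1,\dots,x_k$ in distinct tiles. We require that no $X$-point of one selected tile is within $\ell$ steps of $T$ or $T^{-1}$ from an $X$-point of another. Each selection excludes at most $K^2(2\ell+1)$ switchable points. Hence there are at least $(\gamma L^d/16)^k$ ordered selections.

Perform all $k$ switches. The old backward trajectory of $x_i$ and the old forward trajectory of $x_i'$ contain no switched point in steps $1,\dots,\ell$. This follows from the selection rule and the fact that $x_i$ and $x_i'$ lie on different paths. Thus $A^-(x_i)$ is unchanged, while $A^+(x_i)$ becomes the old $A^+(x_i')$. Every $x_i$ is now broken.

The averages change at no more than $2k(2\ell+1)$ points, so the new pair has at most $2\sqrt\delta L^d$ broken points. The original pair and the selection are determined by the new pair and the list $(x_i,x_i')_{i\le k}$. Each new pair therefore arises in at most $(2K\sqrt\delta L^d)^k$ ways. Summing weights,
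$$(\mu\otimes\mu)(\mathcal B(j))\le\Big(\frac{32K\sqrt\delta}{\gamma\kappa}\Big)^k\le2^{-k},\tag{13}$$
provided $\ell$ was chosen large enough.

**Conclusion.** With probability tending to one, $|D_\Lambda|\le L^{d+1}$ and $|U|\le L^{d-1/2}$. Given such a $D_\Lambda$, these sets $U$ yield only $\exp(o(L^d))$ possible fields $j$. By (13) and a union bound, the left side of (12) tends to zero. For small $\delta$ this is a contradiction. ∎

### Proof of Lemma A.5

Fix a tile $Q$ and $\varepsilon>0$. For a matching $N$, define
$$\Phi(N)=\sum_{x\in Q}j_x(N(x)),\qquad\mathcal A=\{N:|\Phi(N)|>\varepsilon R^d\}.$$
The set $\mathcal A$ depends only on $(D_\Lambda,U)$.

Put $s=R^{1/(4\beta)}$, and divide $Q$ into equal cubic cells of side between $s/2$ and $s$. Call $Q$ *regular* if:

- it has at most $R^{d+1}$ $X$-points;
- all edges of either color at these points have length at most $s$;
- for each color, every cell has at least three $X$-points matched in that color.

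The pairs contained in a cell form a Poisson process with mean of order $s^d$, and (1) gives $R^d\,\mathbb P(|Z|>s)\to0$. Hence $Q$ is regular with probability $1-o_R(1)$, uniformly in $L$ and $Q$.

Let $\mathcal E_Q$ be the event that $Q$ is regular and not crowded, and that $|S_Q|>3\varepsilon R^d$.

**Reversing the path.** On $\mathcal E_Q$, and for large $R$, the set $P_Q$ has at least two points and lies on one path. Let $u$ and $v$ be its first and last points in the order given by $T$. The segment between them may leave $Q$. Write this segment as
$$u=x_0,\ y_1,\ x_1,\ \dots,\ y_k,\ x_k=v,\qquad y_i=M(x_{i-1})=M'(x_i).$$
Define $(N,N')$ from $(M,M')$ by the changes
$$N(u)=y_k,\qquad N'(v)=y_1,\qquad N(x_i)=y_i,\quad N'(x_i)=y_{i+1}\quad(0<i<k).$$
Then $N$ covers the same points as $M$, and $N'$ covers the same points as $M'$. Apart from colors, only two edges have changed. The new edges $(u,y_k)$ and $(v,y_1)$ may be long, so we remove them as follows.

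Take a shortest sequence of adjacent cells from the cell of $u$ to the cell of $v$. In these cells choose $X$-points $z_1,\dots,z_h\notin\{u,v\}$ matched by $N$, one per cell, so that $h\le dR$. Put $z_0=u$. Give $z_i$ the $N$-partner of $z_{i+1}$ for $i<h$, and give $z_h$ the partner $y_k$. Repair $N'$ in the same way, going from $v$ to $u$. From now on $(N,N')$ denotes the repaired pair.

Altogether, $O(R)$ edges have been replaced by equally many edges of length $O(s)$. By (1), the weight under $\mu^U\otimes\mu^{U'}$ is multiplied by at least
$$e^{-CRs^\beta}=e^{-CR^{5/4}}.$$
Given $(N,N')$, the points $u,v$ and the two repair chains, we can undo the repairs and then trace the segment from $y_1$ to $y_k$. This recovers $(M,M')$. The map is therefore at most $e^{CR\log R}$-to-one.

By construction, $\Phi(N')-\Phi(M')=S_Q+O(R)$. Thus on $\mathcal E_Q$, for large $R$, either $M'\in\mathcal A$ or $N'\in\mathcal A$. Summing weights gives
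$$\mathbb P(\mathcal E_Q\mid D_\Lambda,U,U')\le B\,\mu^{U'}(\mathcal A),\qquad B=\big\lceil e^{C'R^{5/4}}\big\rceil.$$
Since $U'$ is independent of $U$ given $D_\Lambda$, averaging over $U'$ yields
$$\mathbb P(\mathcal E_Q\mid D_\Lambda,U)\le\min\{1,B\mu(\mathcal A)\}.\tag{14}$$

**A short message.** Use independent randomness $\xi$ to draw $N_1,\dots,N_B$ independently from $\mu$. Given $(D_\Lambda,U)$, at least one of them lies in $\mathcal A$ with probability at least $\frac12\min\{1,B\mu(\mathcal A)\}$. By (14) and Markov's inequality,
$$\mathbb P(\mathcal E_Q)\le\frac2{\varepsilon R^d}\,\mathbb E\max_i|\Phi(N_i)|.\tag{15}$$

Let $W=(i_*,\sigma)$ record a maximizing index and the sign of $\Phi(N_{i_*})$. Given $(D_\Lambda,U,\xi)$, the partner $M(x)$ has law $g_x$. Therefore
$$\mathbb E\max_i|\Phi(N_i)|=\mathbb E\Big[\sigma\sum_{x\in Q}\big(\mathbf 1\{M(x)=N_{i_*}(x)\}-m_x^\Lambda(N_{i_*}(x))\big)\Big].$$
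Condition on $(D,\xi,W)$ and use the contraction property of $\tau_\Lambda$. The right side is at most
$$\mathbb E\sum_{x\in Q}\big\|\mathbb P(\pi(x)\in\cdot\mid D,\xi,W)-m_x\big\|+\mathbb E\sum_{x\in Q}\|m_x-m_x^\Lambda\|.$$

Since $d\ge3$, we have $H(W)\le\log(2B)=O(R^{5/4})=O(R^{d/2})$. By Lemma A.3, the first term is $o(R^d)$, uniformly in $L$ and $Q$. By Lemma A.1, the second term sums to $o(L^d)$ over the tiles. Hence, by (15), the average of $\mathbb P(\mathcal E_Q)$ over tiles tends to zero as $L\to\infty$ and then $R\to\infty$.

Finally, $|S_Q|\le2|X\cap Q|$, so Cauchy–Schwarz gives
$$R^{-d}\,\mathbb E\big[|S_Q|\,\mathbf 1\{Q\text{ is not crowded}\}\big]\le3\varepsilon+C\sqrt{\mathbb P(\mathcal E_Q)+\mathbb P(Q\text{ is not regular})}.$$
Average over tiles using Jensen's inequality. Then let $L\to\infty$, $R\to\infty$ and $\varepsilon\to0$, in that order. ∎
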